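# Tight Bounds for Estimating Walk-Based Similarities with the Random-Walk Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random-walk reduction of Murai and Yoshida makes algorithms for personalized PageRank (PPR) applicable to any walk-based similarity, including Katz similarity. They left the query time of the resulting method open.

In this paper, we determine the best possible query time up to polylogarithmic factors. Our lower bounds hold for *walk indexes*, a class that contains their index, even when exact centralities are free. They do not cover arbitrary data structures. Suppose that the spectral radius of the weight matrix is bounded away from one and the relative error is constant. On an undirected weighted graph with $m$ arcs and average degree $d$, a query with threshold $\delta$, a worst-case source and a uniformly random target takes $\tilde\Theta(\min\{m,(d/\delta^2)^{1/3},\delta^{-4/5}\})$ time. For Katz similarity on unweighted undirected graphs, the last term becomes $\min\{\delta^{-3/4},\sqrt{n/\delta}\}$. Both bounds can exceed that of PPR by a polynomial factor. On directed graphs, Katz similarity needs $\Omega(m)$ time even for constant $\delta$. More generally, we give tight bounds whenever an $\ell_p$ norm of the weight matrix is bounded away from one, for worst-case and for random endpoints.

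**CCS CONCEPTS:** Theory of computation → Sublinear algorithms; Mathematics of computing → Graph algorithms.

**KEYWORDS:** Walk-based similarity, Katz similarity, random walk, lower bound

## 1 INTRODUCTION

Many measures of similarity between two vertices add up the weights of the walks that join them. PPR and Katz similarity [8] are the best-known examples. For PPR, the weights are probabilities, and BiPPR [11] estimates a value above $\delta$ in $O(\sqrt{d/\delta})$ time on average over the target.

Murai and Yoshida [12] showed that reweighting the arcs by centralities turns any walk-based similarity into a random walk. They combined this reduction with BiPPR and left the time complexity as future work. It is natural to hope that, once the reduction is precomputed, every such similarity is as cheap as PPR.

We show that this hope fails, and we determine by how much. The table gives the optimal time for a worst-case source and a random target, up to polylogarithmic factors. Here $H$ is the weight matrix, $\theta<1$ is a constant, and Katz similarity has parameter $\theta/\rho(A)$. The last four rows are for walk indexes (Definition 3.2).

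| Similarity | $d=O(1)$ | Any density |
|---|---|---|
| PPR (known [3]) | $\delta^{-1/2}$ | $\delta^{-2/3}$ |
| Katz, undirected and unweighted | $\delta^{-2/3}$ | $\delta^{-3/4}$ |
| Undirected and weighted, $\rho(H)\le\theta$ | $\delta^{-2/3}$ | $\delta^{-4/5}$ |
| Directed, $\lVert H\rVert_p\le\theta$ | $\delta^{-p/(2p-1)}$ | $\delta^{-2p/(3p-1)}$ |
| Katz, directed and unweighted | $\Omega(m)$ | $\Omega(m)$ |

The table assumes that the graph is large enough relative to $1/\delta$. Our theorems cover all $n$, $m$ and $\delta$. For example, the experiments of [12] use $\theta=1/1.1$ and $\delta=1/(10n)$. With these parameters, the optimal time on sparse undirected graphs is $\tilde\Theta(n^{2/3})$. The method of [12] can take $\Omega(n)$ time there, while PPR takes $O(\sqrt n)$.

Section 2 discusses related work and Section 3 defines the model. Section 4 states our theorems. Sections 5 and 6 describe the index and the algorithms, and Section 7 analyzes them. Section 8 proves the lower bounds.

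## 2 RELATED WORK

The closest work is that of Bertram et al. [3] on PPR in directed graphs. With pair queries and sorted adjacency lists, they proved the tight bounds $\min\{m,1/\delta\}$ for a worst-case target and $\min\{m,\sqrt{d/\delta},\delta^{-2/3}\}$ for a random target. Our bounds for $p=\infty$ agree with theirs. We borrow two ideas from this work: testing heavy pairs of vertices for adjacency, and hiding a connection by exchanging the endpoints of two arcs. Later papers treat undirected PPR [2, 6] and instance optimality [4].

Bidirectional methods have been extended to linear systems [13]. Kwok et al. [9] treat diagonally dominant systems and measure convergence by $p$-norm gaps, whereas our $I-H$ need not be diagonally dominant. Randomized propagation [15] applies to Katz similarity, at a cost that scales with the centrality of the source divided by $\delta$. Wu and Gleich [16] obtain finite variance from multiway walks. Ahmadinejad et al. [1] rescale M-matrices to solve them globally. We know of no earlier tight bounds for estimating a single Katz similarity.

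Three further ideas come from elsewhere. Walking from the more favorable endpoint is known for undirected PPR [10]. The iteration in Section 5 is a finite version of the factorization argument of Coifman, Jones and Rubio de Francia [5]. Joining two families of walks both at vertices and across arcs is used in rendering [7].

## 3 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices, at most $m$ arcs and no parallel arcs. We set $d=m/n$ and assume $1\le d\le n$. An undirected edge is a pair of opposite arcs of equal weight. We write $A$ for the adjacency matrix, $\rho$ for the spectral radius, and $d^-(v)$ for the in-degree of $v$. Powers and inequalities of vectors are entrywise.

### 3.1 Walk-based similarity

Let $H\ge0$ be the matrix of arc weights, with $\rho(H)<1$. The similarity from $s$ to $t$ is
$$\sigma(s,t)=\sum_{\ell\ge0}H^\ell(s,t).$$
Katz similarity is the case $H=\beta A$.

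We fix constants $\theta,\epsilon\in(0,1)$ and $p\in[1,\infty]$. Let $1/p+1/q=1$ and $\Gamma=1/(1-\theta)$. We write $\|H\|_p$ for the operator norm on $\ell_p$, so that $\|H^\top\|_q=\|H\|_p$. PPR satisfies $\|H\|_\infty<1$, and undirected graphs satisfy $\|H\|_2=\rho(H)$. Hidden constants may depend on $\theta,\epsilon,p$, and $\tilde O$ hides powers of $\log(n/\delta)$. Arithmetic on reals, including powers, takes unit time.

**Definition 3.1 (One-to-one estimation [12]).** A query consists of $s,t\in V$ and $\delta\in(0,1)$. An algorithm is *correct* on a class of graphs if, for every graph in the class and every query with $\sigma(s,t)\ge\delta$, its output $\hat\sigma$ satisfies $|\hat\sigma-\sigma(s,t)|<\epsilon\,\sigma(s,t)$ with probability at least $2/3$.

Each endpoint is either *worst-case* or *random*, which gives four regimes. We average the expected cost over independent uniform choices of the random endpoints. We then maximize over the graph and the worst-case endpoints. Correctness is always required for all pairs.

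### 3.2 Walk indexes

A vector is *derived* if it is obtained from the all-ones vector $\mathbf 1$ by finitely many of the following operations:

- multiplying by $A$, $H$, $(I-H)^{-1}$, or the transpose of one of them;
- applying an arbitrary function entrywise to several derived vectors.

Degrees, the centrality $c=(I-H)^{-1}\mathbf 1$ and all its power iterates are derived.

**Definition 3.2 (Walk index).** An algorithm *uses a walk index* if it accesses the graph only as follows. It knows $V$, and it may request any derived vectors and read them in full at no cost. It may also make three kinds of *probes*:

1. read $H(u,v)$ for a given pair;
2. read the $i$-th out- or in-neighbor of a given vertex, with the list ordered by a chosen key;
3. draw an out- or in-neighbor of a given vertex with probability proportional to a chosen nonnegative key.

A key is any function of the arc weight and of the values of derived vectors at the neighbor. Ties follow the input order, which is arbitrary. The *cost* is one plus the number of probes.

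The random neighbor oracle of [12] is a probe of the third kind, with key $H(u,v)c(v)$ or its approximation by power iteration. Pushes use probes of the second kind. Our lower bounds count only this cost, while our upper bounds count all query time.

## 4 PREVIOUS METHODS AND OVERVIEW OF OUR RESULTS

### 4.1 Previous methods

The reduction of [12] moves from $u$ to $v$ with probability $H(u,v)c(v)/c(u)$. The query algorithm first pushes backward from $t$ until the largest residue is some value $r_{\max}$. It then draws $\Theta(r_{\max}c(s)/\delta)$ walks from $s$, optionally replacing their first steps by forward pushes.

### 4.2 Limitation of the previous method

Consider a star with center $s$, and let $\beta=\theta/\sqrt{n-1}$. Then $c(s)\ge\beta(n-1)$. Let $t$ be any leaf. Until the center is pushed, we have $r_{\max}\ge\beta$. Hence, under any stopping rule, the method either pushes the center or draws $\Omega(\beta c(s)/\delta)=\Omega(1/\delta)$ walks. It therefore takes $\Omega(\min\{n,1/\delta\})$ time for a random target.

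### 4.3 Overview of our results

For $a\in[0,1]$, define
$$T_a=\min\left\{m,\ (d^a/\delta)^{1/(1+a)},\ \delta^{-2/(2+a)}\right\}.$$

**Theorem 4.1.** *Consider graphs with $\|H\|_p\le\theta$. Let $a=a_s+a_t$, where $a_s=1/p$ if the source is random, $a_t=1/q$ if the target is random, and each is $0$ otherwise.*

1. *A walk index of $O(m)$ words can be built in $O(m\log^2n)$ time, with which a correct algorithm takes $\tilde O(T_a)$ time.*
2. *Every correct algorithm that uses a walk index has cost $\Omega(T_a)$. For $p=2$, this holds even on undirected graphs.*

**Theorem 4.2.** *Consider Katz similarity with $\beta=\theta/\rho(A)$ on unweighted undirected graphs, with a worst-case source and a random target. Both parts of Theorem 4.1 hold with $T_a$ replaced by*
$$T_{\rm Katz}=\min\left\{m,\ (d/\delta^2)^{1/3},\ \delta^{-3/4},\ \sqrt{n/\delta}\right\}.$$

**Theorem 4.3.** *Consider Katz similarity with $\beta=\theta/\rho(A)$ on unweighted directed graphs with $\rho(A)>0$. For every $\delta\in(0,1)$, every correct algorithm that uses a walk index has cost $\Omega(m)$, even if both endpoints are random.*

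The algorithm rests on a trade-off. A central source makes forward walks expensive, but it attracts suitably weighted backward walks. We therefore apply the reduction in both directions, with termination functions that are balanced against each other. For the lower bounds, we connect $s$ to $t$ by a small change that no derived vector detects.

## 5 BALANCED REDUCTION TO RANDOM WALK

The main result of this section is the following.

**Theorem 5.1.** *If $\|H\|_p\le\theta$, we can compute derived vectors $\omega,f,g\ge\mathbf 1$ in $O(m\log^2n)$ time such that*
$$Hf\le f,\qquad H^\top g\le g,\qquad \sum_v\omega(v)=O(n),\qquad f=\Theta(\omega^{1/p}),\qquad g=\Theta(\omega^{1/q}).$$

*Proof.* First let $1<p<\infty$, and put $r=pq$. Choose $k=O(\log n)$ with $2^{p+q}n\theta^k\le1$. Let $\Phi=\sum_{j<k}H^j$. Then $\|\Phi\|_p=\|\Phi^\top\|_q\le\Gamma$. For $h\ge0$, define
$$\mathcal S(h)=(\Phi h^q)^{1/q}+(\Phi^\top h^p)^{1/p}.$$
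By Minkowski's inequality, $\mathcal S$ is entrywise subadditive. We also have
$$\|(\Phi h^q)^{1/q}\|_r=\|\Phi h^q\|_p^{1/q}\le\Gamma\|h\|_r.$$
The second term satisfies the same bound, so $\|\mathcal S(h)\|_r\le2\Gamma\|h\|_r$.

Let $h_0=\mathbf 1$ and $h_{j+1}=\mathcal S(h_j)/(4\Gamma)$. Then $\|h_j\|_r\le2^{-j}n^{1/r}$. For $J=\lceil\log_2n\rceil$, this gives $h_J\le h_0$. Hence $h=\sum_{j<J}h_j$ satisfies
$$h\ge\mathbf 1,\qquad \|h\|_r\le2n^{1/r},\qquad \mathcal S(h)\le4\Gamma\sum_{j=1}^Jh_j\le4\Gamma h.$$
Set $\omega=h^r$, $f=\Phi h^q$ and $g=\Phi^\top h^p$. Then $\sum_v\omega(v)\le2^rn$. Moreover, $h^q\le f\le(4\Gamma h)^q$ and $h^p\le g\le(4\Gamma h)^p$, which give the two $\Theta$ bounds.

Finally, $f-Hf=h^q-H^kh^q$. This is nonnegative, because $\|H^kh^q\|_\infty\le\theta^k2^qn^{1/p}\le1$. The argument for $g$ is the same. The computation uses $O(Jk)$ matrix-vector products.

For $p=\infty$, choose $k$ with $n\theta^k\le1$, and take $f=\mathbf 1$ and $\omega=g=\Phi^\top\mathbf 1$. The same checks apply. The case $p=1$ follows by transposition. □

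A *forward walk* moves from $u$ to $v$ with probability $H(u,v)f(v)/f(u)$ and stops with the remaining probability. This is the reduction of [12] with termination function $f-Hf$. A *backward walk* is defined in the same way from $H^\top$ and $g$. Both walks are exact, although we use only finitely many iterations.

The index stores $\omega,f,g$, alias tables [14] for both walks, and a dictionary of the arcs.

## 6 ALGORITHMS

Fix a query and write $\sigma=\sigma(s,t)$. Let
$$K=\left\lceil\log_{1/\theta}\frac{2\Gamma}{\epsilon\delta}\right\rceil,\qquad R=\left\lceil 72K^4/\epsilon^2+3\ln(12nK^2)\right\rceil.$$
Since $H^\ell(s,t)\le\theta^\ell$, walks longer than $K$ contribute less than $\epsilon\delta/2$. The term $\ell=0$ is known. Each method below estimates $H^\ell(s,t)$ for $\ell=1,\dots,K$ and adds the results. Power iteration does this exactly in $O(mK)$ time.

Fix $\ell$, and define
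$$x_i(v)=H^i(s,v),\quad y_i(v)=H^{\ell-i}(v,t),\quad \phi(v)=\frac{f(s)}{f(v)},\quad \psi(v)=\frac{g(t)}{g(v)}.$$
The transition probabilities telescope. Hence a forward walk from $s$ is at $v$ after $i$ steps with probability $x_i(v)/\phi(v)$. Likewise, a backward walk from $t$ is at $v$ after $\ell-i$ steps with probability $y_i(v)/\psi(v)$.

Given $N$ walks, the *empirical vector* $\hat x_i$ has as its $v$-th entry $\phi(v)/N$ times the number of walks at $v$ after $i$ steps. We define $\hat y_i$ similarly. Both are unbiased.

### 6.1 One-sided estimation

We use three simple methods.

- **Backward.** Return $\hat y_0(s)$, using $N=\lceil Rg(t)/(g(s)\delta)\rceil$ walks.
- **Forward.** Return $\hat x_\ell(t)$, using $N=\lceil Rf(s)/(f(t)\delta)\rceil$ walks.
- **Exact first step.** Return $\sum_vH(s,v)\hat y_1(v)$, using $N=\lceil Rw_{\max}g(t)/\delta\rceil$ walks. Here $w_{\max}$ is the largest arc weight.

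Each method takes $\tilde O(N)$ time.

### 6.2 Two-sided estimation

Let
$$M(s)=\min\left\{(f(s)/\delta)^{2/3},\ \sqrt{df(s)/\delta}\right\},\qquad N=\left\lceil2RM(s)\sqrt{g(t)}\right\rceil,$$
$$\alpha=\frac{\delta N}{Rg(t)},\qquad \alpha'=\frac{\delta N}{Rf(s)}.$$
Since $M(s)^2\ge f(s)/\delta$, we have $N^2\ge4R^2f(s)g(t)/\delta$. Equivalently,
$$\frac{f(s)}N\le\frac{\alpha}{4R}\qquad\text{and}\qquad\frac{g(t)}N\le\frac{\alpha'}{4R}.\tag{1}$$

**Algorithm 1** (Two-sided estimation of $H^\ell(s,t)$)

1. Draw $N$ forward and $N$ backward walks, with empirical vectors $\check x_i$ and $\check y_i$.
2. For $0<i<\ell$, let
$$F_i=\{v:\check x_i(v)\ge\alpha/2\},\quad B_i=\{v:\check y_i(v)\ge\alpha'f(v)/2\},\quad U_i=F_i\setminus B_i.$$
Let $U_0=\{s\}$ and $B_\ell=\{t\}$.
3. Draw $N$ fresh walks in each direction. If a forward walk is outside $U_i$ after $i$ steps, count it at step $i$ and then stop it. Let $\hat x_i$ and $\hat y_i$ be the empirical vectors.
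4. Return
$$\sum_{i=1}^{\ell}\ \sum_{u\in U_{i-1},\,v\in B_i}\hat x_{i-1}(u)H(u,v)\hat y_i(v)\ +\ \sum_{i=1}^{\ell-1}\ \sum_{v\notin F_i\cup B_i}\hat x_i(v)\hat y_i(v).$$

We call the inner sums *arc terms* and *vertex terms*, respectively. We evaluate an arc term by testing all pairs in $U_{i-1}\times B_i$ or by scanning the arcs entering $B_i$, whichever is cheaper.

## 7 ERROR AND TIME ANALYSIS

We first show that all the methods are correct.

**Theorem 7.1.** *For every query, each method of Section 6 returns $\hat\sigma$ with $|\hat\sigma-\sigma|<\epsilon\max\{\sigma,\delta\}$ with probability at least $2/3$.*

We need the following variance bound.

**Lemma 7.2.** *Let $\xi$ equal $\phi(u)e_u$ with probability $x(u)/\phi(u)$ for each $u$, and $0$ otherwise. Define $\zeta$ similarly from $\psi$ and $y$. Let $\hat x$ and $\hat y$ be independent averages of $N$ independent copies of $\xi$ and $\zeta$. For a matrix $Q\ge0$, the variance of $\hat x^\top Q\hat y$ is at most*
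$$x^\top Qy\cdot\left(\max_u\frac{\phi(u)(Qy)(u)}N+\max_v\frac{\psi(v)(Q^\top x)(v)}N+\max_{u,v}\frac{\phi(u)Q(u,v)\psi(v)}{N^2}\right).$$

*Proof.* The estimator is the average of the $N^2$ variables $\xi_i^\top Q\zeta_j$. Two of them are independent unless they share an index. Grouping the covariances by the shared indices bounds the variance by
$$\frac{\mathrm E(\xi^\top Qy)^2}N+\frac{\mathrm E(x^\top Q\zeta)^2}N+\frac{\mathrm E(\xi^\top Q\zeta)^2}{N^2}.$$
Each second moment is at most the mean $x^\top Qy$ times the largest value of the variable. □

*Proof of Theorem 7.1.* Let $\bar\sigma=\max\{\sigma,\delta\}$. In a one-sided method, each walk contributes a value in $[0,N\delta/R]$ with mean $H^\ell(s,t)$. The variance for each $\ell$ is therefore at most $\bar\sigma^2/R$.

Now consider Algorithm 1. By (1), one walk contributes at most $\alpha/(4R)$ to $\check x_i(v)$ and at most $\alpha'f(v)/(4R)$ to $\check y_i(v)$. Chernoff bounds show that, for a given $v$, each of the following lines fails with probability at most $e^{-R/3}$:
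$$\begin{aligned}&v\in F_i\Rightarrow x_i(v)\ge\alpha/4,&&v\notin F_i\Rightarrow x_i(v)\le\alpha;\\&v\in B_i\Rightarrow y_i(v)\ge\alpha'f(v)/4,&&v\notin B_i\Rightarrow y_i(v)\le\alpha'f(v).\end{aligned}\tag{2}$$
Thus (2) holds for all $v$ and $0<i<\ell\le K$ with probability at least $5/6$. We fix sets $F_i,B_i$ for which it holds.

*Expectation.* Let $\tilde x_i=\mathrm E\hat x_i\le x_i$. The entry $\tilde x_i(v)$ is the total weight of the walks $s=v_0,\dots,v_i=v$ with $v_j\in U_j$ for all $j<i$. Put $U_\ell=\emptyset$, and classify each walk of length $\ell$ from $s$ to $t$ by the first $i$ with $v_i\notin U_i$. Either $v_i\in B_i$, or $i<\ell$ and $v_i\notin F_i\cup B_i$. So the walk is counted in the expectation of exactly one term, and the output has mean $H^\ell(s,t)$.

*Vertex terms.* Apply Lemma 7.2 to $\tilde x_i$ and $y_i$, where $Q$ is the diagonal indicator of $V\setminus(F_i\cup B_i)$. By (2), the first two maxima are at most $f(s)\alpha'/N=\delta/R$ and $g(t)\alpha/N=\delta/R$. The third is at most $f(s)g(t)/N^2\le\delta/R$.

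*Arc terms.* Apply the lemma to $\tilde x_{i-1}$ and $y_i$, where $Q$ is the restriction of $H$ to $U_{i-1}\times B_i$. By (1) and (2),
$$\phi(u)/N\le x_{i-1}(u)/R\quad(u\in U_{i-1}),\qquad \psi(v)/N\le y_i(v)/R\quad(v\in B_i).$$
These inequalities also hold for $U_0$ and $B_\ell$, because $N\ge R$. Each of the three products
$$x_{i-1}(u)(Qy_i)(u),\qquad (Q^\top\tilde x_{i-1})(v)\,y_i(v),\qquad x_{i-1}(u)Q(u,v)y_i(v)$$
is at most $x_{i-1}^\top Hy_i\le\sigma$. Hence each maximum is at most $\sigma/R$.

In every method, the estimate is therefore a sum of at most $K^2$ terms, each with variance at most $3\bar\sigma^2/R$. Its standard deviation is at most $K^2\sqrt{3/R}\,\bar\sigma$. By Chebyshev's inequality, it deviates from its mean by $\epsilon\bar\sigma/2$ or more with probability at most $1/6$. Adding the truncation error completes the proof. □

Next, we bound the running time.

**Lemma 7.3.** *For a fixed source $s$ and a random target, two-sided estimation takes $\tilde O(M(s))$ expected time.*

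*Proof.* Define
$$\Delta(t)=\sum_{j=0}^K\sum_v\frac{d^-(v)H^j(v,t)}{f(v)}.$$
Since $H^j\mathbf 1\le H^jf\le f$, the average of $\Delta(t)$ over $t$ is at most $(K+1)d$. The average of $g(t)$ is $O(1)$ by Theorem 5.1.

The sets $F_i$ and $B_i$ have size at most $N$. So everything except the arc terms with $1<i<\ell$ takes $\tilde O(N)=\tilde O(M(s)g(t))$ time. For those terms there are two cases.

Suppose that $M(s)=(f(s)/\delta)^{2/3}$. The entries of $\check x_{i-1}$ sum to at most $f(s)$, and those of $\check y_i$ sum to at most $g(t)$. Hence
$$|U_{i-1}||B_i|\le\frac{2f(s)}{\alpha}\cdot\frac{2g(t)}{\alpha'}=\left(\frac{2Rf(s)g(t)}{\delta N}\right)^2\le M(s)g(t).$$

Otherwise, $M(s)=\sqrt{df(s)/\delta}$. Markov's inequality gives $\Pr[v\in B_i]\le2y_i(v)/(\alpha'f(v))$. The expected number of arcs entering $B_i$ is thus at most $2\Delta(t)/\alpha'\le M(s)\Delta(t)/d$.

Averaging over $t$ proves the claim in both cases. □

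*Proof of Theorem 4.1(1).* Power iteration gives the bound $\tilde O(m)$. We obtain the other bounds in each regime as follows.

*Both endpoints worst-case.* If $\omega(t)\le\omega(s)$, use the backward method, and otherwise use the forward method. By Theorem 5.1, the time is $\tilde O(1/\delta)$.

*Random target.* Here $a=1/q$. Let $W=\omega(s)$. The backward method takes $\tilde O(1+t_1)$ average time, and the two-sided method takes $\tilde O(\min\{t_2,t_3\})$, where
$$t_1=W^{-a}/\delta,\qquad t_2=\sqrt{dW^{1-a}/\delta},\qquad t_3=(W^{1-a}/\delta)^{2/3}.$$
We run the method with the smaller bound. A minimum is at most any weighted geometric mean, and $W$ cancels in the two means
$$t_1^{\frac{1-a}{1+a}}\,t_2^{\frac{2a}{1+a}}=(d^a/\delta)^{\frac1{1+a}},\qquad t_1^{\frac{2-2a}{2+a}}\,t_3^{\frac{3a}{2+a}}=\delta^{-\frac2{2+a}}.$$

*Random source.* Apply the previous case to $H^\top$, exchanging $p$ with $q$ and $f$ with $g$.

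*Both endpoints random.* Use the two-sided method. The average of $f$ is $O(1)$, and $M(s)$ is concave in $f(s)$. So the average of $M(s)$ is $O(\min\{\delta^{-2/3},\sqrt{d/\delta}\})$. □

*Proof of the upper bound in Theorem 4.2.* Let $d_0=\max\{1,|E|/n\}\le d$. Since $\rho(A)\ge d_0$, we have $w_{\max}=\beta\le1/d_0$. The exact-first-step method therefore takes $\tilde O(1+t_4)$ average time, where $t_4=1/(d_0\delta)$. Theorem 4.1(1) with $p=2$ gives the bounds $t_5=nd_0$ and $t_6=(d_0/\delta^2)^{1/3}$. The claim follows from $t_4^{1/4}t_6^{3/4}=\delta^{-3/4}$ and $\sqrt{t_4t_5}=\sqrt{n/\delta}$. □

## 8 LOWER BOUNDS

### 8.1 Switching arcs

A partition of the vertices into *classes* is *equitable* if the following holds for all classes $Z,Z'$:

- all arcs from $Z$ to $Z'$ have the same weight;
- all vertices of $Z$ have equally many out-neighbors in $Z'$;
- all vertices of $Z'$ have equally many in-neighbors in $Z$.

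Let $D\le d$ and $L\le n/20$ be positive integers. An *$(L,D)$-block* is a graph with at most $10L$ vertices, at most $10LD$ arcs, and an equitable partition. It has two distinguished classes $X$ and $Y$, with exactly $LD$ arcs from $X$ to $Y$.

Let $G_0$ consist of $\lfloor n/(10L)\rfloor\ge2$ disjoint copies of a block, padded with isolated vertices. It has $n$ vertices and at most $m$ arcs.

Fix $s$ and $t$ in different copies. A *switch* chooses a uniform $X$–$Y$ arc $xy'$ in the copy of $s$, and independently a uniform $X$–$Y$ arc $x'y$ in the copy of $t$. It replaces them by $xy$ and $x'y'$, keeping the weights and the positions in the adjacency lists. In an undirected graph, the reverse arcs change accordingly.

Let $G_k$ be the result of $k$ independent switches. We call it *valid* if the removed arcs are distinct and the added arcs are distinct.

**Lemma 8.1.** *Suppose that $G_0$ and all valid $G_k$ belong to the input class. Suppose also that, for some $\mu\ge\delta$ and some constant $C$,*

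- *$\sigma_{G_k}(s,t)\ge k\mu$ for every valid $G_k$, and*
- *$\mathrm E\,\sigma_{G_1}(s,t)\le C\mu$.*

*Then every correct algorithm that uses a walk index has expected cost $\Omega(LD)$ on $(G_0,s,t)$.*

*Proof.* Merge the corresponding classes of all copies, and let the padding form one more class. This partition is equitable in $G_0$ and in every valid $G_k$, with the same weights and neighbor counts. By induction, using the Neumann series for the inverses, every derived vector is constant on classes and is the same in all these graphs.

Consequently, every list position has the same key in all these graphs. Run the algorithm on $G_0$ and on $G_k$ with the same randomness, implementing a random neighbor probe by drawing a list position. The two runs agree until a probe on $G_0$ returns a removed arc, or tests a removed or added pair.

The run on $G_0$ is independent of the switches. A given switch removes a given arc with probability at most $1/(LD)$. It adds a given pair with probability at most $1/(|X||Y|)\le1/(LD)$. Let $P$ be the expected number of probes on $G_0$. Then
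$$\Pr[G_k\text{ is valid and the two outputs differ}]\le kP/(LD).\tag{3}$$

Fix an integer constant $k>20C/(1-\epsilon)$. We may assume $LD\ge20k^2$, since the cost is at least one. The graph $G_1$ is always valid, and $G_k$ is invalid with probability at most $2k^2/(LD)\le1/10$.

By Markov's inequality, $\delta\le\sigma_{G_1}(s,t)\le10C\mu$ with probability at least $9/10$. So the output on $G_1$ is at most $20C\mu$ with probability at least $\frac9{10}\cdot\frac23=\frac35$. Similarly, with probability at least $3/5$, the graph $G_k$ is valid and the output on it exceeds $20C\mu$.

On $G_0$, one of these two ranges of outputs has probability at most $1/2$. Applying (3) to $G_1$ or to $G_k$ gives $kP/(LD)\ge1/10$. □

In each construction below, $s$ and $t$ may be any vertices of two specified classes. The class of a random endpoint has at least $L$ vertices per copy. Outside any one copy, it then has at least $(\lfloor n/(10L)\rfloor-1)L\ge n/30$ vertices. Hence Lemma 8.1 applies to a constant fraction of the random choices, and the bound $\Omega(LD)$ holds on average.

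In undirected graphs, a walk can cross between the two copies many times. The next lemma controls such walks.

**Lemma 8.2.** *Suppose that the block is undirected, $|Y|\le|X|$, $s\notin X\cup Y$, and $\|H\|_2\le\theta$ in $G_0$ and $G_1$. Let $w$ be the weight of the $X$–$Y$ edges, and let $Z_t$ be the class of $t$ in its copy. Then*
$$\mathrm E\,\sigma_{G_1}(s,t)\le\frac{6\Gamma^3w\|He_s\|_2}{\sqrt{|X||Y||Z_t|}}.$$

*Proof.* Let $\Sigma=(I-H)^{-1}$ in $G_0$, and put $a_v=\Sigma(s,v)$ and $b_v=\Sigma(v,t)$. Split each walk from $s$ to $t$ at its first and last uses of a new edge. All similarities in $G_1$ are at most $\Gamma$, so
$$\sigma_{G_1}(s,t)\le w(a_xb_y+a_{y'}b_{x'})+\Gamma w^2(a_x+a_{y'})(b_y+b_{x'}).$$

Each of $x,y',x',y$ is uniform in its class, and $(x,y')$ is independent of $(x',y)$. Let $Z$ be $X$ or $Y$ in the appropriate copy, and let $v$ be uniform in $Z$. Since $\Sigma e_s=e_s+\Sigma He_s$ and $s\notin Z$,
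$$\mathrm E\,a_v=\frac{\mathbf 1_Z^\top\Sigma He_s}{|Z|}\le\frac{\Gamma\|He_s\|_2}{\sqrt{|Z|}}.$$
By equitability, $\Sigma\mathbf 1_Z$ is constant on $Z_t$. Therefore
$$\mathrm E\,b_v=\frac{\mathbf 1_Z^\top\Sigma\mathbf 1_{Z_t}}{|Z||Z_t|}\le\frac{\Gamma}{\sqrt{|Z||Z_t|}}.$$
Combining these bounds gives
$$\mathrm E\,\sigma_{G_1}(s,t)\le\frac{\Gamma^3\|He_s\|_2}{\sqrt{|Z_t|}}\left(\frac{2w}{\sqrt{|X||Y|}}+\frac{4w^2}{|Y|}\right).$$
Each $y\in Y$ has at least $|X|/|Y|$ neighbors in $X$. Hence $w\sqrt{|X|/|Y|}\le\|He_y\|_2\le1$, and the claim follows. □

### 8.2 Weighted graphs

*Proof of Theorem 4.1(2).* Let $\kappa=\theta/2$ and $D\le L$. The block has six classes, with the following arc weights:
$$S\xrightarrow{\ \kappa L^{-1/p}\ }\{z\}\xrightarrow{\ \kappa L^{-1/q}\ }X\xrightarrow{\ \kappa/D\ }Y\xrightarrow{\ \kappa L^{-1/p}\ }\{z'\}\xrightarrow{\ \kappa L^{-1/q}\ }S'.$$
The classes $S,X,Y,S'$ have size $L$. The arcs from $X$ to $Y$ form a $D$-regular bipartite graph. All other consecutive classes are completely joined. Even with all reverse arcs added, this is an $(L,D)$-block.

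Each of the five layers has $\ell_p$ norm at most $\kappa$, and switches preserve the $D$-regularity. Different layers occupy disjoint rows and disjoint columns of $H$. Thus $\|H\|_p\le\kappa$ in $G_0$ and in every valid $G_k$.

Take $s\in S$ if the source is random, and $s=z$ otherwise. Take $t\in S'$ if the target is random, and $t=z'$ otherwise. Each switch creates exactly one walk from $s$ to $t$. Its weight is
$$\mu=\frac{\kappa^j}{DL^{1+a}},$$
where $j\in\{3,4,5\}$ depends on the regime. Hence $\sigma_{G_k}(s,t)=k\mu$, and Lemma 8.1 applies whenever $\mu\ge\delta$.

For the undirected statement, let $p=2$ and add all reverse arcs. Then $\|H\|_2\le2\kappa=\theta$, and we still have $\sigma_{G_k}(s,t)\ge k\mu$. Moreover, $\|He_s\|_2=O(L^{-a_s})$ and $|Z_t|^{-1/2}=L^{-a_t}$. Lemma 8.2 gives $\mathrm E\,\sigma_{G_1}(s,t)=O(\mu)$.

It remains to choose $D$ and $L$. Let $\eta=\min\{1/400,\kappa^5\}$ and $T=\eta T_a$. We may assume $T\ge1$. Put
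$$\tilde D=\min\{d,\sqrt T\},\qquad \tilde L=T/\tilde D.$$
Since $T\le\eta nd\le\eta n^2$, we have $1\le\tilde D\le\tilde L\le n/20$. By the definition of $T_a$,
$$\tilde D\tilde L^{1+a}=\max\{T^{1+a}/d^a,\ T^{1+a/2}\}\le\eta/\delta.$$
Rounding both parameters down gives $\mu\ge\delta$ and $LD\ge T/4$. □

### 8.3 Katz similarity

In an unweighted graph, we can no longer tune the weights of individual layers. We use a grid to spread the walks from a low-degree target evenly.

*Proof of the lower bound in Theorem 4.2.* Let $r,u,b$ be positive integers with $D:=ru\le b$, and put $L=rb$. The block has four classes.

- $Y$ is an $r\times r$ grid with $u$ vertices in each cell.
- $X$ has $b$ vertices for each row, each adjacent to all $D$ vertices of that row.
- $S'$ has $b$ vertices for each row and $b$ vertices for each column, each adjacent to all $D$ vertices of that row or column.
- The source $s$ forms its own class and is adjacent to all of $X$.

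This partition is equitable. The block has at most $5L$ vertices and at most $8LD$ arcs, and $|Y|=rD\le|X|$.

The three bipartite layers have adjacency norms $\sqrt{rb}$, $\sqrt{Db}$ and $\sqrt{2Db}$. Therefore
$$\sqrt{Db}\le\rho(A)\le4\sqrt{Db}.$$
Valid switches preserve every vector $A^j\mathbf 1$. They thus preserve $\rho(A)=\lim_j\|A^j\mathbf 1\|^{1/j}$, and with it $\beta$.

Let $t\in S'$ lie in another copy than $s$. By symmetry, suppose that $t$ belongs to row $i$. Consider a new edge $xy$, where $y$ lies in column $j$. It gives $bu$ walks $s,x,y,v,y'',t$. Here $v$ is any vertex of $S'$ for column $j$, and $y''$ is any vertex of cell $(i,j)$. No switch removes an edge of these walks. Hence $\sigma_{G_k}(s,t)\ge k\mu$, where
$$\mu=bu\beta^5\ge\frac{(\theta/4)^5}{r(Db)^{3/2}}.$$
We apply Lemma 8.2 with $w=\beta$, $\|He_s\|_2=\beta\sqrt L$ and $|Z_t|=2rb$. It gives
$$\mathrm E\,\sigma_{G_1}(s,t)=O\!\left(\frac{\beta^2}{r\sqrt{Db}}\right)=O(\mu).$$

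To choose the parameters, let $\eta=\min\{1/400,(\theta/4)^5\}$, $T=\eta T_{\rm Katz}$ and $\nu=n/20$. We may assume $T\ge1$.

- If $T\le\nu^{3/2}$, put $\tilde r=\tilde D=\min\{d,T^{1/3}\}$ and $\tilde b=T/\tilde D^2$. Then $\tilde r\tilde b=\max\{T/d,T^{2/3}\}$ and $\tilde r(\tilde D\tilde b)^{3/2}=\max\{T^{3/2}/\sqrt d,\ T^{4/3}\}$.
- If $T>\nu^{3/2}$, put $\tilde D=\tilde b=T/\nu$ and $\tilde r=\nu^2/T$. Then $\tilde r\tilde b=\nu$ and $\tilde r(\tilde D\tilde b)^{3/2}=T^2/\nu$.

In both cases, the definition of $T_{\rm Katz}$ gives
$$1\le\tilde r\le\tilde D\le\min\{d,\tilde b\},\qquad \tilde r\tilde b\le\nu,\qquad \tilde r(\tilde D\tilde b)^{3/2}\le\eta/\delta,\qquad \tilde r\tilde b\tilde D=T.$$
Take $r=\lfloor\tilde r\rfloor$, $u=\lfloor\tilde D/\tilde r\rfloor$ and $b=\lfloor\tilde b\rfloor$. Then $D\le\min\{d,b\}$, $L\le n/20$, $\mu\ge\delta$ and $LD\ge T/16$. Lemma 8.1 completes the proof. □

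*Proof of Theorem 4.3.* We may assume that $n$ exceeds a large constant. Let $L=\lfloor n/20\rfloor$ and $D=\min\{\lfloor d\rfloor,L\}$, so that $LD=\Omega(m)$.

Take the directed block of Section 8.2 without its weights. Replace $z$ by two vertices $z_1$ and $z_2$, where $z_1$ receives the arcs from $S$ and $z_2$ sends the arcs to $X$. Join $z_1$ to $z_2$ by $\lceil\theta^{-7}\rceil$ internally disjoint paths of length two. Add a separate directed 2-cycle. The result is an $(L,D)$-block.

In $G_0$ and in every valid $G_k$, the only cycles are the added 2-cycles. Hence $\rho(A)=1$ and $\beta=\theta$. For $s\in S$ and $t\in S'$ in different copies, each switch creates $\lceil\theta^{-7}\rceil$ walks from $s$ to $t$, all of length seven. Thus $\sigma_{G_k}(s,t)=k\mu$ with $\mu=\lceil\theta^{-7}\rceil\theta^7\ge1>\delta$, and Lemma 8.1 applies. □

## 9 CONCLUSION

We determined, up to polylogarithmic factors, the optimal query time for one-to-one similarity estimation with a walk index when $\|H\|_p$ is bounded away from one. Applying the random-walk reduction in both directions, with balanced termination functions, attains this time. For a worst-case source and a random target, Katz similarity on undirected graphs is still polynomially harder than PPR. On directed graphs, no walk index gives sublinear query time.

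Our lower bounds use the restriction to walk indexes in an essential way. The hard graphs are disconnected, so an index that stores component labels would distinguish them. The optimal query time for arbitrary indexes of linear size is not settled here, nor is the dependence on $\epsilon$ and $1-\theta$.

## REFERENCES

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. 2019. Perron-Frobenius Theory in Nearly Linear Time: Positive Eigenvectors, M-matrices, Graph Kernels, and Other Applications. In *SODA*.

[2] C. Bertram and M. V. Jensen. 2026. Personalized PageRank Estimation in Undirected Graphs. arXiv:2602.10843.

[3] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, and S. Yan. 2025. Estimating Random-Walk Probabilities in Directed Graphs. arXiv:2504.16481.

[4] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, and S. Yan. 2026. Instance-Optimality of Single-Pair Personalized PageRank. arXiv:2611.12198.

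[5] R. Coifman, P. W. Jones, and J. L. Rubio de Francia. 1983. Constructive Decomposition of BMO Functions and Factorization of $A_p$ Weights. *Proc. Amer. Math. Soc.* 87.

[6] G. Cui, Z. Wei, and M. Yang. 2026. Revisiting Local Push: Faster Algorithms and Optimal Query Complexity for PageRank and Effective Resistance. arXiv:2609.12076.

[7] I. Georgiev, J. Křivánek, T. Davidovič, and P. Slusallek. 2012. Light Transport Simulation with Vertex Connection and Merging. *ACM Trans. Graph.* 31, 6.

[8] L. Katz. 1953. A New Status Index Derived from Sociometric Analysis. *Psychometrika* 18, 1.

[9] T. C. Kwok, Z. Wei, and M. Yang. 2026. On Solving Asymmetric Diagonally Dominant Linear Systems in Sublinear Time. In *ITCS*.

[10] P. Lofgren, S. Banerjee, and A. Goel. 2015. Bidirectional PageRank Estimation: From Average-Case to Worst-Case. arXiv:1507.08705.

[11] P. Lofgren, S. Banerjee, and A. Goel. 2016. Personalized PageRank Estimation and Search: A Bidirectional Approach. In *WSDM*.

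[12] S. Murai and Y. Yoshida. 2019. Estimating Walk-Based Similarities Using Random Walk. In *WWW*.

[13] N. Shyamkumar, S. Banerjee, and P. Lofgren. 2016. Sublinear Estimation of a Single Element in Sparse Linear Systems. In *Allerton*.

[14] A. J. Walker. 1977. An Efficient Method for Generating Discrete Random Variables with General Distributions. *ACM Trans. Math. Softw.* 3, 3.

[15] H. Wang, M. He, Z. Wei, S. Wang, Y. Yuan, X. Du, and J.-R. Wen. 2021. Approximate Graph Propagation. In *KDD*.

[16] T. Wu and D. F. Gleich. 2019. Multiway Monte Carlo Method for Linear Systems. *SIAM J. Sci. Comput.* 41, 6.
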